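\documentclass[aip,amsmath,amssymb,reprint]{revtex4-1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RE}{\mathrm{Re}\,}
\newcommand{\IM}{\mathrm{Im}\,}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Resonance windows of collective oscillations in populations of quadratic integrate-and-fire neurons subject to weak non-Cauchy white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask for which $\alpha$ independent symmetric $\alpha$-stable noise can make a population of quadratic integrate-and-fire neurons with instantaneous global coupling oscillate. The answer is every $\alpha$ except the Cauchy value $1$. We work with the mean-field equation and its states with suprathreshold mean input, and obtain their weak-noise growth rates in closed form. For each noninteger $\alpha$, the asynchronous state is linearly unstable in an infinite sequence of windows of inhibitory coupling. There is one window around each resonance between the collective mode and a higher harmonic of the firing frequency. For a homogeneous population in the weak-noise limit, the windows cover a fraction of the strong couplings equal to $1$ for $\alpha<1/2$, to $1/4+3\pi/32$ for $\alpha=1/2$, and to $|1-\alpha|/2$ for $1/2<\alpha<2$. For Gaussian noise we find the exact threshold. We prove that periodic solutions bifurcate at the onset of instability and determine how much heterogeneity a resonance tolerates. Under a mild regularity assumption, every symmetric L\'evy noise other than the Cauchy one destabilizes the asynchronous state at some coupling, however weak the noise is.
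\end{abstract}

\maketitle

\begin{quotation}
Cauchy noise is popular in models of spiking populations because it leaves two exact equations for the firing rate and the mean voltage. With instantaneous synapses, these equations have no oscillatory instability. One might expect a weak noise with slightly different tails to behave in the same way. It does not. Inhibition raises the frequency of the damped collective oscillation above the firing frequency of a single neuron. Whenever the ratio of the two is close to an integer larger than one, a weak stable noise of noninteger index couples the two motions and one of them grows. The coupling coefficients all vanish at the Cauchy index and change sign there. We compute the resulting stability diagram.
\end{quotation}

\section{Introduction}
The macroscopic dynamics of quadratic integrate-and-fire neurons (QIFs) with Cauchy-distributed excitabilities reduces to the two equations of Montbri\'o, Paz\'o, and Roxin (MPR),~\cite{MPR} the voltage counterpart of the Ott--Antonsen theory.~\cite{OA} The reduction survives the addition of Cauchy noise.~\cite{PCP,CM} With instantaneous chemical synapses, the fixed points of these equations never lose stability in an oscillatory way. Rhythms are obtained by adding a further ingredient, such as synaptic kinetics.~\cite{DRM}

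Gaussian noise behaves differently. Goldobin, di Volo, and Torcini~\cite{GVT} and Feld, Hartmann, and Torcini~\cite{FHT} found that it can induce oscillations in an inhibitory population with instantaneous global coupling. Their evidence consists of network simulations and of numerical stability analysis of truncated pseudocumulant equations. Ref.~\onlinecite{FHT} also points out the contrast with Cauchy noise, and it is the closest work to ours. Related oscillations have been reported for sparse networks with self-generated diffusive or shot noise,~\cite{Volo22,GVT24} and cluster instabilities for inhibitory networks with synapses of finite duration.~\cite{BH} Hopf bifurcation has been proved for a mean-field model with a different, stochastic firing mechanism.~\cite{CTV}

Goldobin, Permyakova, and Klimenko~\cite{GPK} placed the Cauchy and Gaussian cases in the family of $\alpha$-stable noises, $0<\alpha\le2$. They calculated the time-independent states to first order in the noise intensity and met obstacles to a pseudocumulant description for noninteger $\alpha$. Their stability analysis is rigorous for $\alpha=1$. For other $\alpha$ they relied on simulations with excitatory coupling, which showed no oscillatory instability.

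This suggests a question. Where between $\alpha=1$ and $\alpha=2$ do the oscillations appear, and what happens below $\alpha=1$? We show that they appear on both sides of $\alpha=1$, arbitrarily close to it. For states with suprathreshold mean input we give the weak-noise stability diagram without any truncation. To our knowledge, the instability for noninteger $\alpha$ has not been reported, and the exact Gaussian threshold is also new.

In Sec.~\ref{sec:Math} we formulate the eigenvalue problem and put it in a form suited to weak noise. Sec.~\ref{sec:weak} gives the growth rates and treats the resonances. In Sec.~\ref{sec:states} we determine the instability windows and construct periodic solutions. Sec.~\ref{sec:disc} compares the results with pseudocumulant models, and Sec.~\ref{sec:conc} concludes. The technical estimates are proved in the appendices.

\section{Mathematical preliminaries and formulation of the problem}
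\label{sec:Math}

\subsection{Populations of quadratic integrate-and-fire neurons}
The voltages obey
\[
\dot V_j=V_j^2+\eta_j+Jr(t)+\sigma\xi_j(t)\,,
\]
with reset from $+\infty$ to $-\infty$. Here $r$ is the population firing rate and the $\xi_j$ are independent symmetric $\alpha$-stable white noises. The $\eta_j$ have a Cauchy distribution with median $\eta_0$ and half-width $\Delta\ge0$. For an infinite population, the characteristic function $F(k,t)=\langle e^{ikV}\rangle$ satisfies, for $k>0$,~\cite{GPK}
\begin{equation}
\begin{gathered}
\partial_tF=ik\left[(\eta_0+Jr)F-F''\right]-\psi(k)F\,,\\
F(0,t)=1\,,\qquad r=-\pi^{-1}\RE F'(0,t)\,.
\end{gathered}
\label{eq:F}
\end{equation}
Primes denote $k$-derivatives, and $\psi=\Delta k+\sigma^\alpha k^\alpha$. We take Eq.~(\ref{eq:F}) as the model.

We study time-independent states $(F_0,r_0)$ that are mean-field driven, that is, $I_0=\eta_0+Jr_0>0$. Measure voltages and rates in units of $\sqrt{I_0}$ and $\Delta$ in units of $I_0$, and put
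\begin{equation}
K=-\frac{J}{2\pi\sqrt{I_0}}\,,\qquad
\eps=\frac{\Gamma(2+\alpha)\,(\sigma/2)^\alpha}{I_0^{(1+\alpha)/2}}\,.
\label{eq:par}
\end{equation}
Inhibition corresponds to $K>0$. In these units $I_0=1$, $J=-2\pi K$, $\eta_0=1-Jr_0$, and
\begin{equation}
\psi=\Delta k+\eps\phi(k)\,,\qquad \phi(k)=\frac{(2k)^\alpha}{\Gamma(2+\alpha)}\,.
\label{eq:psi}
\end{equation}
The parameters are $K$, $\Delta$, and $\eps>0$. Without noise and heterogeneity, $\pi r_0=1$ and a neuron fires with angular frequency $2$. In the original units one then has $\eta_0=I_0(1+2K)$.

Some results hold for other noises. We call $\phi$ \emph{admissible} if $e^{-t\phi(k)}$ is the characteristic function of a nonzero symmetric L\'evy process, $\phi\in C^1(0,\infty)$, and
\[
\phi+k|\phi'|\le C(k^\beta+k^2)\quad\mbox{for some }\beta\in(0,2]\,.
\]
This class contains the symmetric stable noises, the symmetric L\'evy noises with finite mean, and their sums. The present section holds for any admissible $\phi$.

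\subsection{Time-independent states and their perturbations}
Let $w=\psi/k$, $\|f\|_w^2=\int_0^\infty w|f|^2\dd k$, and $X=H^1_0(0,\infty)\cap L^2_w$. Define $T_\lambda:X\to X^*$ by
\[
T_\lambda f=-f''+f+i\,\frac{\psi+\lambda}{k}\,f\,.
\]
The operator $T_0$ is invertible by the Lax--Milgram lemma. Multiplication by $1/k$ is compact from $H_0^1$ to $H^{-1}$, because $|f(k)|\le\sqrt k\,\|f\|_{H^1}$ and $1/k\to0$ at infinity. Hence $T_\lambda^{-1}$ is meromorphic in $\lambda$. Moreover,
\begin{equation}
\IM\langle T_\lambda f,f\rangle=\|f\|_w^2+\RE\lambda\int_0^\infty\frac{|f|^2}{k}\,\dd k\,.
\label{eq:energy}
\end{equation}
For $\RE\lambda\ge0$, a solution of $T_\lambda f=0$ therefore vanishes on an interval, and so everywhere. Thus $T_\lambda$ is invertible in the closed right half-plane. We write
\[
\ell_\lambda[g]=(T_\lambda^{-1}g)'(0)\,.
\]
This derivative exists if $g$ is integrable near $0$, since $f''$ is then integrable there too.

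The time-independent state is $F_0=e^{-k}-T_0^{-1}[iwe^{-k}]$. It solves $F_0''=(1+iw)F_0$, so $|F_0|''\ge|F_0|$ wherever $F_0\ne0$. The maximum principle gives
\begin{equation}
|F_0(k)|\le e^{-k}.
\label{eq:decay}
\end{equation}
Put $W=-F_0'(0)$, so that $\pi r_0=\RE W$.

Perturb $F_0$ by $f_+e^{\lambda t}+f_-e^{\bar\lambda t}$ with $f_\pm\in X$, and $r_0$ by $\rho e^{\lambda t}+\bar\rho e^{\bar\lambda t}$. The linearized equations are
\begin{gather*}
T_\lambda f_+=-J\rho F_0\,,\qquad T_{\bar\lambda}f_-=-J\bar\rho F_0\,,\\
2\pi\rho=-f_+'(0)-\overline{f_-'(0)}\,.
\end{gather*}
We call $\lambda$ an eigenvalue if they have a nonzero solution. The state is \emph{stable} if it has no eigenvalue with $\RE\lambda\ge0$, and \emph{unstable} if it has one with $\RE\lambda>0$.

Let $G(\lambda)=\ell_\lambda[F_0]$, and for any function of $\lambda$ write $G^\sharp(\lambda)=\overline{G(\bar\lambda)}$. The eigenvalues with $\RE\lambda\ge0$ are the roots of
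\begin{equation}
1+K(G+G^\sharp)=0\,.
\label{eq:char0}
\end{equation}
This is the usual linear-response criterion.~\cite{AvV}

\subsection{An exact form of the characteristic equation}
By Eq.~(\ref{eq:decay}) and the equation for $F_0$, the functions $kF_0$ and $kF_0'$ belong to $X$. Differentiation gives
\begin{align*}
T_\lambda(kF_0)&=-2F_0'+i\lambda F_0\,,\\
T_\lambda(kF_0')&=-\left[2+i(\psi'+\psi/k)\right]F_0+i\lambda F_0'\,.
\end{align*}
Multiply the first line by $i\lambda$ and the second by $2$, add, and apply $\ell_\lambda$. The terms with $F_0'$ cancel, and
\begin{equation}
(4+\lambda^2)\,G=2W-i\lambda-2iN\,,
\label{eq:id}
\end{equation}
where
\begin{gather*}
N(\lambda)=\ell_\lambda[(\psi'+\psi/k)F_0]=2\Delta G+\eps M\,,\\
M(\lambda)=\ell_\lambda[\chi F_0]\,,\qquad \chi=\phi'+\phi/k\,.
\end{gather*}
Multiplying the left-hand side of Eq.~(\ref{eq:char0}) by $1+\lambda^2/4$, we obtain
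\begin{equation}
E(\lambda)=1+\frac{\lambda^2}{4}+K\Big[\pi r_0-\frac i2(N-N^\sharp)\Big].
\label{eq:E}
\end{equation}
The zeros of $E$ with $\RE\lambda\ge0$ are the eigenvalues, together with two spurious zeros $\pm2i$ that come from the multiplier. Since $E^\sharp=E$, it suffices to consider $\IM\lambda\ge0$.

\section{Weak noise}
\label{sec:weak}

\subsection{Expansion of the characteristic equation}
We use the notation
\[
\theta=\eps+\Delta\,,\quad \lambda=2i\nu\,,\quad \Omega=\sqrt{1+K}\,,\quad K_n=n^2-1\,.
\]
At $\theta=0$ the collective mode has frequency $2\Omega$. It meets the $n$th harmonic of the firing frequency at $K=K_n$.

The noise enters through two sequences. Let $e_n=kL^{(1)}_{n-1}(2k)e^{-k}$, $n\ge1$, where $L^{(1)}_{n-1}$ is a Laguerre polynomial. Define $h_n$ and $p_n$ by
\begin{gather}
h_n=\frac4n\int_0^\infty\phi\,e_n^2\,\frac{\dd k}{k}\,,\nonumber\\
\Theta(x)=\int_0^\infty\!\chi\,e^{-2k/(1-x)}\dd k\,,\quad
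-\frac{\dd\Theta}{\dd x}=\sum_{n\ge1}p_nx^{n-1}.
\label{eq:Theta}
\end{gather}
The function $M_0(\nu)=-\int_0^1x^{-\nu}\,\dd\Theta(x)$ continues meromorphically from $\RE\nu<0$. Its only singular terms are $p_n/(n-\nu)$.

For the stable noise (\ref{eq:psi}) one has $\Theta=(1-x)^\alpha/\alpha$. With $B$ the beta function and $(\cdot)_n$ the rising factorial,
\begin{gather}
p_n=\frac{(1-\alpha)_{n-1}}{(n-1)!}\,,\quad
M_0=B(\alpha,1-\nu)=\sum_{n\ge1}\frac{p_n}{n-\nu}\,,
\label{eq:p}\\
h_n=\frac1n\sum_{j=0}^{n-1}\binom{\alpha}{j}^{2}\frac{(2+\alpha)_{n-1-j}}{(n-1-j)!}\,.
\label{eq:h}
\end{gather}
The last formula follows from $L^{(1)}_{m}=\sum_j(-1)^j\binom\alpha jL^{(1+\alpha)}_{m-j}$ and orthogonality. Here $p_1=h_1=1$. For $n\ge2$ we have $|p_n|\le1<h_n$, since the term $j=0$ already exceeds $1$. For noninteger $\alpha$, every $p_n$ with $n\ge2$ has the sign of $1-\alpha$. For $\alpha=2$ only $p_2=-1$ remains, and for $\alpha=1$ all of them vanish.

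The next two lemmas are proved in Appendices~\ref{app:A} and~\ref{app:B}. The first controls bounded frequencies and the second controls high frequencies.

\begin{lemma}\label{lem:1}
Let $\phi$ be admissible and $\theta\to0$. Then $W\to1$ and $\pi r_0=1+o(\theta)$. In any bounded region, the only poles of $T_\lambda^{-1}$ are simple poles at
\[
\lambda_n=2in-\eps h_n-n\Delta+o(\theta)\,,\qquad n\ge1\,.
\]
Locally uniformly for $\nu\notin\{1,2,\dots\}$, one has $2G\to1/(1-\nu)$ and $M\to M_0(\nu)$.
\end{lemma}

\begin{lemma}\label{lem:2}
Let the noise be stable, $\theta\le1$, and $\RE\lambda\ge0$. If $T_\lambda f=wg$ with $f\in X$ and $g\in L^2_w$, then
\begin{gather*}
\|f\|_w\le\|g\|_w\,,\quad
\max_{[0,1]}|f'|\le C(1+|\lambda|)^2\theta^{-1/2}\|g\|_w\,,\\
|f'(0)|\le o(|\lambda|^2)\,\theta^{-1/2}\|g\|_w\quad\mbox{as }|\lambda|\to\infty\,.
\end{gather*}
The constant $C$ and the $o(\cdot)$ term depend only on $\alpha$.
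\end{lemma}

Lemma~\ref{lem:1} gives, locally uniformly for $\nu\notin\{\pm1,\pm2,\dots\}$,
\begin{align}
E={}&\Omega^2-\nu^2-\frac{iK\Delta\nu}{1-\nu^2}\nonumber\\
&-\frac{iK\eps}{2}\left[M_0(\nu)-M_0(-\nu)\right]+o(\theta)\,.
\label{eq:off}
\end{align}
On a small fixed disc around $2in$, contour integration and the maximum principle give $M=[-2ip_n+o(1)]/(\lambda-\lambda_n)+O(1)$. Equation~(\ref{eq:id}) can be written as $(4+4i\Delta+\lambda^2)G=2W-i\lambda-2i\eps M$. For $n\ge2$ we therefore have on this disc
\begin{align}
E={}&\Omega^2-\nu^2-\frac{iK\Delta\nu}{1-\nu^2}-\frac{K\eps\,[p_n+o(1)]}{\lambda-\lambda_n}\nonumber\\
&+O(\eps)+o(\Delta)\,,
\label{eq:on}
\end{align}
with holomorphic error terms.

For stable noise, apply Lemma~\ref{lem:2} to $g=(1+k\psi'/\psi)F_0$. By Eq.~(\ref{eq:decay}), $\|g\|_w\le C\theta^{1/2}$. Hence
\begin{equation}
E=\lambda^2/4+o(|\lambda|^2)\qquad(\RE\lambda\ge0,\ |\lambda|\to\infty)\,,
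\label{eq:high}
\end{equation}
uniformly for $\theta\le1$. Since $E$ is affine in $K$, all three expansions are uniform for bounded complex $K$.

\subsection{Growth rates}
\begin{theorem}\label{th:1}
Let the noise be $\alpha$-stable and $\Delta=\delta\eps$ with fixed $\delta\ge0$. Let $K>-1$ differ from all $K_n$, $n\ge1$. For small $\eps$, the eigenvalues with $\RE\lambda\ge0$ and $\IM\lambda\ge0$ are exactly those of the numbers
\begin{align*}
\Lambda_1&=2i\Omega+\eps\gamma_1+o(\eps)\,,\\
\Lambda_n&=2in+\eps\gamma_n+o(\eps)\,,\quad 2\le n\le n_0\,,
\end{align*}
that have a nonnegative real part. Here $n_0$ is any large enough integer, independent of $\eps$, and
\begin{align}
\gamma_1&=\frac{K}{2\Omega}\left[B(\alpha,1-\Omega)-B(\alpha,1+\Omega)\right]-\delta\nonumber\\
&=-1-\delta-\sum_{n\ge2}\frac{p_nK}{K-K_n}\,,
\label{eq:g1}\\
\gamma_n&=-h_n-n\delta+\frac{p_nK}{K-K_n}\,,\qquad n\ge2\,.
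\label{eq:gn}
\end{align}
The statement is locally uniform in $K$.
\end{theorem}

\emph{Proof.} By Eq.~(\ref{eq:high}), the eigenvalues in question lie in a disc that does not depend on $\eps$. By Eq.~(\ref{eq:off}), they can accumulate only at $2i\Omega$ and at the points $2in$.

Near $2i\Omega$, the limit $\Omega^2-\nu^2$ has a simple zero with $\lambda$-derivative $i\Omega$. Rouch\'e's theorem gives exactly one zero $\Lambda_1$ of $E$ there. Equation~(\ref{eq:off}) gives its displacement, and Eq.~(\ref{eq:p}) gives the series in Eq.~(\ref{eq:g1}).

Near $2in$, the holomorphic function $(\lambda-\lambda_n)E$ converges to $(\lambda-2in)(\Omega^2-\nu^2)$. It therefore has exactly one zero $\Lambda_n$, which is simple. For $n=1$ this is the spurious zero $2i$. For $n\ge2$, Eq.~(\ref{eq:on}) gives
\[
\Lambda_n-\lambda_n=\frac{\eps Kp_n}{K-K_n}+o(\eps)\,.
\]
Since $\RE\lambda_n<0$, a zero with $\RE\Lambda_n\ge0$ is a zero of $E$.\hfill$\square$

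The terms $p_nK/(K-K_n)$ have opposite signs in Eqs.~(\ref{eq:g1}) and (\ref{eq:gn}). The noise thus transfers damping between the collective mode and the $n$th harmonic. The transfer diverges at $K_n$, so one mode grows just below the resonance and the other grows just above it.

\subsection{Resonances}
\begin{theorem}\label{th:2}
Let $\phi$ be admissible, $n\ge2$, and $p_n\ne0$.

(a) Let $\Delta=\delta\eps$ with fixed $\delta\ge0$. There is an open interval around $K_n$ on which, for all small $\eps$, the state is unstable with an eigenvalue near $2in$.

(b) Let $\Delta=d\sqrt\eps$ with fixed $d>0$, and $\Omega=n+\kappa_0\sqrt\eps/2$. If $K_n|p_n|>2n^2d^2$, there is a real $\kappa_0$ for which the state is unstable for all small $\eps$. If $K_n|p_n|<2n^2d^2$, then for every fixed $\kappa_0$ and small $\eps$ there is no eigenvalue with $\RE\lambda\ge0$ near $2in$.
\end{theorem}

\emph{Proof.} Put $\mu=\lambda-2in$, $\kappa=2(\Omega-n)$, and $c_n=K_np_n/n$. As $\theta\to0$ and $\kappa\to0$, the function $(\lambda-\lambda_n)E$ has exactly two zeros near $2in$. By Eq.~(\ref{eq:on}), they solve
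\begin{equation}
(\mu+n\Delta+R_1)(\mu-i\kappa+\Delta+R_2)=-i\eps\,[c_n+o(1)]\,,
\label{eq:quad}
\end{equation}
where $R_{1,2}=O(\eps)+o(\Delta)$. We apply Hurwitz's theorem to rescaled forms of this equation.

(a) It suffices to find an unstable root along a subsequence of any sequence with $\eps\to0$ and $\kappa\to0$. Suppose first that $\kappa/\sqrt\eps\to\kappa_0$ is finite. With $\mu=\sqrt\eps\,z$ the limit equation is $z(z-i\kappa_0)=-ic_n$. Neither root is imaginary, since the left-hand side would then be real. Their sum is imaginary, so one root has a positive real part.

If instead $|\kappa|/\sqrt\eps\to\infty$, substitute $\mu=\eps z/\kappa$ and $\mu=i\kappa+\eps z/\kappa$. The limit equations are $z=c_n$ and $z=-c_n$, respectively. The real parts of the two roots again have opposite signs.

(b) With $\mu=\sqrt\eps\,z$ the limit equation is
\[
(z+nd)(z+d-i\kappa_0)=-ic_n\,.
\]
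If $\RE z\ge0$, the factors have real parts at least $nd$ and $d$, and their arguments add up to $\pm\pi/2$. The product of the cosines of these arguments is at most $1/2$, so $|c_n|\ge2nd^2$. Conversely, let $|c_n|>2nd^2$. Choose $x>0$ with $2(x+nd)(x+d)=|c_n|$. Take $\RE z=x$, and choose $\IM z$ and $\kappa_0$ so that both factors have argument $-(\pi/4)\,\mathrm{sign}\,c_n$. This $z$ is a root.\hfill$\square$

For $n=2$ and stable noise, the condition in (b) is
\begin{equation}
|1-\alpha|\,\eps>\tfrac83\,\Delta^2 .
\label{eq:het}
\end{equation}
At resonance, a noise intensity of order $\Delta^2$ is therefore enough to overcome a small heterogeneity $\Delta$.

\subsection{Characterization of Cauchy noise}
\begin{corollary}
Let $\phi$ be admissible and $\Delta=0$. Either $\phi$ is proportional to $k$, or there is an open interval of inhibitory couplings on which the state has an oscillatory instability for all small $\eps$.
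\end{corollary}

\emph{Proof.} By Theorem~\ref{th:2}(a), we need only consider the case where $p_n=0$ for all $n\ge2$. Since $\Theta(x)\to0$ as $x\to1$, Eq.~(\ref{eq:Theta}) then gives $\Theta=p_1(1-x)$. Uniqueness of the Laplace transform gives $\chi\equiv2p_1$. Thus $(k\phi)'=2p_1k$, and $\phi=p_1k$.\hfill$\square$

In the first case there is no oscillatory instability at any noise strength.~\cite{GPK} This dynamical property therefore singles out Cauchy noise among all admissible noises.

\section{Macroscopic states of populations subject to weak $\alpha$-stable noise}
\label{sec:states}
In this section $\alpha\ne1$ and $\Delta=\delta\eps$ with fixed $\delta\ge0$.

\subsection{Instability windows}
For $n\ge2$ with $p_n\ne0$, the rate $\gamma_n$ is positive exactly between $K_n$ and
\begin{equation}
a_n=K_n\,\frac{h_n+n\delta}{h_n+n\delta-p_n}\,.
\label{eq:a}
\end{equation}
This follows from Eq.~(\ref{eq:gn}) and $|p_n|<h_n$.

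For $-1<K<0$, the beta-function form of Eq.~(\ref{eq:g1}) shows that $\gamma_1<0$. The series form gives $\gamma_1(0)=-1-\delta$ and
\[
\frac{\dd\gamma_1}{\dd K}=\sum_{n\ge2}\frac{p_nK_n}{(K-K_n)^2}\,,
\]
which has the sign of $1-\alpha$. So $\gamma_1$ is strictly monotone between its poles, and there are three cases.

(i) For $\alpha<1$, the function $\gamma_1$ has one zero $b_n$ in each interval $(K_{n-1},K_n)$, $n\ge2$. It is positive exactly on the intervals $(b_n,K_n)$. Put $\mathcal U_n=(b_n,a_n)$.

(ii) For $1<\alpha<2$, it has one zero $b_n$ in each interval $(K_n,K_{n+1})$, $n\ge2$. It is positive exactly on the intervals $(K_n,b_n)$. Put $\mathcal U_n=(a_n,b_n)$.

(iii) For $\alpha=2$, we have $\gamma_1=3/(K-3)-\delta$. There is a single window $\mathcal U_2=(a_2,3+3/\delta)$, which is a half-line if $\delta=0$.

Let $\mathcal U$ be the union of the windows. Each $\mathcal U_n$ contains $K_n$, and a bounded set meets only finitely many of them.

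\begin{theorem}\label{th:3}
Let $K>-1$. If $\alpha=2$, assume also that $K\ne K_3,K_4,\dots$. If $K\in\mathcal U$, the state has an oscillatory instability for all small $\eps$. If $K$ lies outside the closure of $\mathcal U$, the state is stable for all small $\eps$.
\end{theorem}

\emph{Proof.} For $K\notin\{K_n\}$, combine Theorem~\ref{th:1} with the signs just found. For $K=K_n$ with $n\ge2$, use Theorem~\ref{th:2}(a). For $K=0$, Eq.~(\ref{eq:char0}) has no roots.\hfill$\square$

In particular, excitatory states with $-1<K<0$ are stable for weak noise. They form the upper branch of Ref.~\onlinecite{GPK}, and the result agrees with the simulations there.

For a homogeneous population,
\[
a_2=\frac{3(2+\alpha+\alpha^2)}{\alpha(3+\alpha)}\,.
\]
Solving $\gamma_1=0$ numerically for the other edge, the first window is approximately $(1.82,\,33/7)$ for $\alpha=1/2$ and $(23/9,\,4.98)$ for $\alpha=3/2$. For Gaussian noise it is exactly
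\begin{equation}
K>12/5\,,
\label{eq:gauss}
\end{equation}
or $J<-24\pi\sqrt{\eta_0/145}\approx-6.26\sqrt{\eta_0}$ in the original units.

\subsection{Strong inhibition}
The set $\mathcal U$ describes the limit $\eps\to0$ at fixed $K$. We now look at its structure for large $K$.

\begin{corollary}\label{cor:2}
Let $\delta=0$. As $n\to\infty$, the fraction of $(K_n,K_{n+1})$ covered by $\mathcal U$ tends to
\[
\begin{cases}
1\,,&0<\alpha<1/2\,,\\
1/4+3\pi/32\,,&\alpha=1/2\,,\\
|1-\alpha|/2\,,&1/2<\alpha<2\,,\\
1\,,&\alpha=2\,.
\end{cases}
\]
For $\alpha<1/2$ the set $\mathcal U$ contains a half-line. For $1/2\le\alpha<2$, infinitely many stable and unstable intervals alternate.
\end{corollary}

\emph{Proof.} The case $\alpha=2$ is Eq.~(\ref{eq:gauss}). For noninteger $\alpha$, the reflection formula turns $\gamma_1=0$ into
\[
\frac{\sin\pi(\Omega-\alpha)}{\sin\pi\Omega}
=\frac{\Gamma(\Omega)\,\Gamma(1+\Omega)}{\Gamma(\Omega-\alpha)\,\Gamma(1+\alpha+\Omega)}\,.
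\]
The right-hand side tends to $1$ as $\Omega\to\infty$. Hence $\cot\pi\Omega\to-\tan(\pi\alpha/2)$ along the zeros, and
\begin{equation}
\sqrt{1+b_n}=n+(\alpha-1)/2+o(1)\,.
\label{eq:bn}
\end{equation}
Next, $p_n\sim n^{-\alpha}/\Gamma(1-\alpha)$. Dominated convergence in Eq.~(\ref{eq:h}), with $\sum_j\binom\alpha j^2=\Gamma(1+2\alpha)/\Gamma(1+\alpha)^2$, gives
\[
h_n\sim\frac{\Gamma(1+2\alpha)\,n^\alpha}{\Gamma(2+\alpha)\,\Gamma(1+\alpha)^2}\,.
\]
By Eq.~(\ref{eq:a}), $\sqrt{1+a_n}-n\sim np_n/(2h_n)$, that is,
\begin{equation}
\sqrt{1+a_n}-n\sim
\frac{\Gamma(2+\alpha)\,\Gamma(1+\alpha)^2}{2\,\Gamma(1-\alpha)\,\Gamma(1+2\alpha)}\;n^{1-2\alpha}.
\label{eq:an}
\end{equation}
This diverges for $\alpha<1/2$, so consecutive windows eventually overlap. It tends to $3\pi/32$ for $\alpha=1/2$ and to zero for $\alpha>1/2$. In these two cases the length of a window in the variable $\Omega$ has a limit below $1$, given by Eqs.~(\ref{eq:bn}) and (\ref{eq:an}). Fractions measured in $\Omega$ and in $K$ have the same limit.\hfill$\square$

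\subsection{Periodic solutions}
\begin{theorem}\label{th:4}
Let $K_*>0$ differ from all $K_n$, and let exactly one of the rates $\gamma_n(K_*)$ vanish. For every small $\eps$ there is a coupling $K_H$ at which a simple pair of eigenvalues $\pm i\omega_H$ crosses the imaginary axis, and $K_H\to K_*$ as $\eps\to0$. For this $\eps$ and every small $A>0$, Eq.~(\ref{eq:F}) has a periodic solution at some $K=K_H+O(A)$. Its frequency is $\omega_H+O(A)$, and its firing rate is nonconstant with amplitude of order $A$. At each time the solution is the characteristic function of a probability distribution.
\end{theorem}

The hypothesis always holds at the left end of $\mathcal U$. For $\alpha<1$ this end is $b_2<3$, while all $a_n$ exceed $3$. For $\alpha>1$ it is $a_2<3$, while $b_n>3$, and $a_n>K_n/2\ge4$ for $n\ge3$. By Eqs.~(\ref{eq:bn}) and (\ref{eq:an}), the hypothesis also holds at both ends of every sufficiently high window if $\delta=0$ and $1/2\le\alpha<2$.

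\emph{Proof.}
\paragraph{Crossing.}
Let $\gamma_n(K_*)=0$. We have seen that $\dd\gamma_n/\dd K\ne0$ there. The expansion of $\Lambda_n$ is uniform in a complex neighborhood of $K_*$, so Cauchy's estimate allows us to differentiate it. Thus $\RE\Lambda_n$ has a simple zero $K_H$ near $K_*$, and $\omega_H=\IM\Lambda_n>2$.

The map $(\omega,K)\mapsto E(i\omega)\in\mathbb R^2$ therefore has a nondegenerate zero at $(\omega_H,K_H)$. By Theorem~\ref{th:1}, the only other zeros of $E$ on the imaginary axis are $-i\omega_H$ and $\pm2i$. Fix $\eps$. Equation~(\ref{eq:high}) then gives, for $(\omega,K)$ near $(\omega_H,K_H)$,
\begin{equation}
|E(im\omega)|\ge c\,(1+m^2)\,,\qquad m\in\mathbb Z\setminus\{\pm1\}\,.
\label{eq:nonres}
\end{equation}

\paragraph{A moving frame.}
The term $ikJrF$ in Eq.~(\ref{eq:F}) is not controlled by the damping when $\alpha<1$. We remove it by an affine change of voltage and a change of time. This is a form of the M\"obius transformation of Watanabe and Strogatz,~\cite{WS} applied to QIFs in Ref.~\onlinecite{PCP}. For $y(s)>0$, put
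\[
F(k,t)=e^{ikyy_s}\,\tilde F(y^2k,s)\,,\qquad \dd s=y^2\dd t\,.
\]
Then $r=y^2\tilde r$ with $\tilde r=-\pi^{-1}\RE\tilde F'(0,s)$. Substitution shows that Eq.~(\ref{eq:F}) holds if $\tilde F(0,s)=1$ and
\begin{gather}
\partial_s\tilde F=ik(\tilde F-\tilde F'')-\psi_y\tilde F\,,
\label{eq:mov}\\
y_{ss}+y-\eta_0y^{-3}-J\tilde r\,y^{-1}=0\,,
\label{eq:y}
\end{gather}
where
\[
\psi_y=y^{-2}\psi(k/y^2)=y^{-4}\Delta k+y^{-2-2\alpha}\eps\phi\,.
\]
In this frame the input is constant, and the collective motion only modulates the intensities of the noise and the heterogeneity.

\paragraph{Solution of Eq.~(\ref{eq:mov}).}
Let $\tau=\omega s$. Let $\mathcal A_j$ be the Banach algebra of real $2\pi$-periodic functions with $\sum_m(1+|m|)^j|x_m|<\infty$. Let $\mathcal B$ be the space of $L^2_w$-valued periodic functions with $\sum_m(1+|m|)^2\|f_m\|_w<\infty$. Take $y=1+x$ with $x$ small in $\mathcal A_2$, and $\tilde F=F_0+f$. Equation~(\ref{eq:mov}) becomes
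\begin{equation}
T_{im\omega}f_m=wg_m\,,\qquad g=-i(\psi_y/\psi-1)(F_0+f)\,.
\label{eq:modes}
\end{equation}

By Lemma~\ref{lem:2}, the map $g\mapsto f$ has norm at most $1$ on $\mathcal B$. It is strongly continuous in $\omega$, by dominated convergence in $m$. Multiplication by
\[
\frac{\psi_y}{\psi}-1=(y^{-4}-1)\frac{\Delta k}{\psi}+(y^{-2-2\alpha}-1)\frac{\eps\phi}{\psi}
\]
is analytic in $x$ and has norm $O(\|x\|)$ on $\mathcal B$. A Neumann series therefore solves Eq.~(\ref{eq:modes}). The solution is jointly continuous in $(x,\omega)$ and analytic in $x$, with bounds uniform in $\omega$.

The second bound of Lemma~\ref{lem:2} gives the same properties for $\tilde r\in\mathcal A_0$. It also shows that $\tilde F$ and $\tilde F'$ are continuous up to $k=0$. For $k>0$, Eq.~(\ref{eq:modes}) shows that $f$ is $C^1$ in $\tau$ with values in $H^2_{\rm loc}$. So $\tilde F$ is a classical solution. Appendix~\ref{app:C} shows that it is a characteristic function.

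\paragraph{Solution of Eq.~(\ref{eq:y}).}
To first order in $x$, $wg=2ix(\psi'+\psi/k)F_0$. The Fourier coefficients of $\tilde r-r_0$ are then $-(i/\pi)(N-N^\sharp)x_m$, evaluated at $\lambda=im\omega$. Using $\eta_0=1-Jr_0$, we find that Eq.~(\ref{eq:y}) reads
\[
4E(im\omega)\,x_m+Q_m(x;\omega,K)=0\,,\qquad m\in\mathbb Z\,.
\]
Here $Q:\mathcal A_2\to\mathcal A_0$ is jointly continuous, $Q(0)=0$, and
\[
\|Q(x)-Q(\hat x)\|\le C(\|x\|+\|\hat x\|)\,\|x-\hat x\|\,.
\]

Write $x=A\cos\tau+x_\perp$, where $x_\perp$ has no modes $\pm1$. By Eq.~(\ref{eq:nonres}) and the contraction principle, the equations with $m\ne\pm1$ determine $x_\perp=O(A^2)$, continuously in $(\omega,K)$. The remaining equation is $E(i\omega)=O(A)$, with a continuous right-hand side. Brouwer's theorem gives a solution within $O(A)$ of the nondegenerate zero $(\omega_H,K_H)$.

The resulting $F$ has period $\int_0^{2\pi/\omega}y^{-2}\dd s$. Finally,
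\[
\eta_0+Jr=y^3(y_{ss}+y)=1+(4-\omega^2)A\cos\tau+O(A^2)\,,
\]
and $\omega\ne2$.\hfill$\square$

\section{Discussion}
\label{sec:disc}

\paragraph{Comparison with published numerics.}
Ref.~\onlinecite{FHT} considers Gaussian noise with $\eta_0=4.2$ and $J=-20$, for which $I_0\approx0.363$ and $K\approx5.28$. In the original units, Eq.~(\ref{eq:g1}) gives the growth rate $9\sigma^2/[2I_0(K-3)]$. The population there has heterogeneous couplings of half-width $\Delta_J=0.02$, which damp the collective mode at the rate $\Delta_J/(2\pi)$. This kind of heterogeneity is outside our theorems, so the comparison is only a check. Equating the two rates gives $\sigma\approx0.0242$. The Hopf point computed in Ref.~\onlinecite{FHT} is $0.0243$.

\paragraph{Two or three pseudocumulants.}
Ref.~\onlinecite{GPK} recommends keeping three pseudocumulants for Gaussian noise. The threshold (\ref{eq:gauss}) gives a concrete reason to do so. Take $\Delta=0$ and truncate the chain of Refs.~\onlinecite{GVT,GPK} after $W_3$. Its fixed point is $W_1=1+i\sigma^2/4$, $W_2=i\sigma^2/2$, $W_3=0$, up to $O(\sigma^4)$. To this order, perturbations obey
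\begin{align*}
\dot u_1&=2iK\,\RE u_1+(2i-\sigma^2/2)u_1-iu_2\,,\\
\dot u_2&=(4i-\sigma^2)u_2-2\sigma^2u_1-4iu_3\,,\\
\dot u_3&=6iu_3-3\sigma^2u_2\,.
\end{align*}
For $0<K<3$, eliminate $u_1$ and $u_3$ at $\lambda\approx4i$. The growth rate of this mode is
\[
-\frac32\,\sigma^2\,\frac{K}{K-3}-6\sigma^2 .
\]
Since $\eps=3\sigma^2/2$, this is Eq.~(\ref{eq:gn}) with $h_2=4$ and $p_2=-1$, obtained by an independent route.

The term $-6\sigma^2$ comes entirely from $u_3$. The two-pseudocumulant model lacks it and predicts instability for every $0<K<3$. That model therefore puts the weak-noise threshold at $K=0$ instead of $12/5$.

\paragraph{Noninteger $\alpha$.}
The coefficients $p_n$ are those of $(1-x)^{\alpha-1}$. This series terminates only for $\alpha=1$ and $2$, the two values for which Ref.~\onlinecite{GPK} found pseudocumulants usable. For every other $\alpha$, each higher harmonic couples to the collective mode at first order in the noise intensity and produces its own window.

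\section{Conclusion}
\label{sec:conc}
Among admissible symmetric noises, only Cauchy noise is unable to cause an oscillatory instability in a QIF population with instantaneous coupling. For $\alpha$-stable noise, Eqs.~(\ref{eq:g1}) and (\ref{eq:gn}) give the weak-noise stability diagram of the mean-field driven states. For a homogeneous population, its structure at strong inhibition changes at $\alpha=1/2$, $1$, and $2$. Periodic solutions bifurcate at the onset of instability for every $\alpha\ne1$.

Our stability statements are spectral and concern the mean-field equation. We have not determined the direction of the bifurcations or the stability of the cycles. The noise-driven states, strong noise, and the isolated couplings $K_3,K_4,\dots$ for Gaussian noise are not covered by the diagram.

\appendix
\section{The weak-noise limit at bounded frequencies}
\label{app:A}
We prove Lemma~\ref{lem:1}. The Fourier-space spectral problem for the Riccati process with Cauchy noise has been studied in localization theory;~\cite{CTT} we need only its noise-free form. The functions $e_n$ satisfy $k(e_n-e_n'')=2ne_n$. They form an orthogonal basis of both $L^2(\dd k/k)$ and $H_0^1$, with
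\[
\int_0^\infty e_n^2\,\frac{\dd k}{k}=\frac n4\,,\qquad\int_0^\infty e_n^2\,\dd k=\frac{n^2}{4}\,.
\]

\paragraph{Convergence of resolvents.}
Let $R=T_0^{-1}$ and $R_0=(1-\partial_k^2)^{-1}$, both regarded as maps $H^{-1}\to H_0^1$. If $f=Rg$, then $\|f\|_{H^1}^2=\RE\langle g,f\rangle$, so $\|R\|\le1$. As $\theta\to0$, every weak limit of $f$ equals $R_0g$. The same identity shows that the norms converge. Thus $R\to R_0$ strongly.

Since $1/k$ is compact, $Rk^{-1}\to R_0k^{-1}$ in operator norm on $H_0^1$. The limit has simple eigenvalues $1/(2n)$ with eigenfunctions $e_n$. Now
\[
T_\lambda^{-1}=(1+i\lambda Rk^{-1})^{-1}R\,.
\]
By the perturbation theory of isolated eigenvalues,~\cite{Kato} the poles in a bounded region are simple and satisfy $\lambda_n\to2in$. The corresponding null vectors $u_n$ can be normalized so that $u_n\to e_n$ in $H_0^1$. Away from the points $2in$, the operator $T_\lambda^{-1}$ converges strongly and locally uniformly.

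Testing $T_{\lambda_n}u_n=0$ against $e_n$ gives
\[
\int_0^\infty(\psi+\lambda_n-2in)\,u_ne_n\,\frac{\dd k}{k}=0\,,
\]
which yields the stated expansion of $\lambda_n$.

\paragraph{The time-independent state.}
Since $L^1\subset H^{-1}$, we have $F_0-e^{-k}\to0$ in $H_0^1$, and hence uniformly. Integrating $F_0''=(1+iw)F_0$ against $e^{-k}$ gives
\[
W=1+i\int_0^\infty wF_0\,e^{-k}\dd k\,.
\]
Thus $W=1+O(\theta)$ and $\RE W=1+o(\theta)$. By Eq.~(\ref{eq:decay}), $\chi F_0\to\chi e^{-k}$ in $L^1$.

\paragraph{Boundary values.}
For $f=T_\lambda^{-1}g$ we have
\[
f'(0)=f(1)-\int_0^1(1-k)\Big[f+i\,\frac{\psi+\lambda}{k}f-g\Big]\dd k\,.
\]
This is continuous in $f\in H_0^1$ and $g\in L^1$. So $G$ and $M$ converge to the same expressions with $\psi=0$ and $F_0=e^{-k}$.

To evaluate them, let $\RE\nu<0$ and $\Phi_x=\exp[-k(1+x)/(1-x)]$. Since $k(\Phi_x-\Phi_x'')=2x\,\partial_x\Phi_x$, the function
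\[
u(k)=-\nu\int_0^1x^{-\nu-1}\Phi_x\,\dd x
\]
solves $k(u-u'')=2\nu u$. It decays at infinity, $u(0)=1$, and $u'=O(|\ln k|)$ near $0$. Green's formula gives $\ell_\lambda[g]=\int_0^\infty ug\,\dd k$ for $\psi=0$. The limit of $M$ is therefore
\[
-\nu\int_0^1x^{-\nu-1}\Theta(x)\,\dd x=M_0(\nu)\,.
\]
Replacing $\chi$ by $2$ gives $\Theta=1-x$, and so the limit of $2G$ is $1/(1-\nu)$. Analytic continuation in $\nu$ completes the proof.

\section{High-frequency estimates}
\label{app:B}
We prove Lemma~\ref{lem:2}. Its first bound follows from Eq.~(\ref{eq:energy}) and the Cauchy--Schwarz inequality. Normalize $\|g\|_w=\theta^{1/2}$. On $(0,1)$ we have $w\ge c\,\theta k$ and $\psi\le C$, and $\int_0^1w\,\dd k\le C\theta$. Hence
\begin{equation}
\int_0^1k|f|^2\dd k\le C\,,\qquad\int_0^1w|g|\,\dd k\le C\,.
\label{eq:loc}
\end{equation}

\paragraph{Bound on the derivative.}
Let $D=\max_{[0,1]}|f'|$. Then $|f|\le Dk$, and so
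\[
|f''|\le C(1+|\lambda|)D+w|g|\quad\mbox{on }(0,1)\,.
\]
We may assume $D>8\int_0^1w|g|\,\dd k$, since otherwise there is nothing to prove. Take an interval in $[0,1]$ that contains the maximum point and has length $l=c/(1+|\lambda|)$, with $c$ small. On this interval $f'$ varies by at most $D/4$. After multiplication of $f$ by a constant phase, $\RE f$ therefore has slope at least $D/2$. Consequently $|f|\ge Dl/8$ on a set of measure at least $l/2$, and
\[
\int_0^1k|f|^2\dd k\ge\Big(\frac{Dl}{8}\Big)^2\frac{l^2}{8}\,.
\]
Equation~(\ref{eq:loc}) gives $D\le Cl^{-2}$.

\paragraph{Improvement at $k=0$.}
Take any sequence of data with $|\lambda|\to\infty$, and put $v(x)=f(x/|\lambda|)/|\lambda|$. Then $v(0)=0$, and $v_x=f'/|\lambda|^2$ is bounded on $[0,|\lambda|]$. Also $\int_0^{|\lambda|}x|v|^2\dd x\le C$. On each fixed interval $(0,L)$,
\[
v_{xx}=\frac{i\lambda}{|\lambda|}\,\frac vx+o(1)\quad\mbox{in }L^1 .
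\]
A subsequence therefore converges in $C^1[0,L]$ for every $L$. The limit $v_\infty$ satisfies
\[
x\,\partial_x^2v_\infty=\zeta v_\infty\,,\quad v_\infty(0)=0\,,\quad\int_0^\infty x|v_\infty|^2\dd x<\infty\,,
\]
for some $\zeta$ with $|\zeta|=1$.

Thus $v_\infty$ is a multiple of $\sqrt x\,\mathrm I_1(2\sqrt{\zeta x})$, where $\mathrm I_1$ is the modified Bessel function. This function is exponentially large in $\sqrt x$ if $\zeta\ne-1$. If $\zeta=-1$, it oscillates with amplitude proportional to $x^{1/4}$. In both cases the integral diverges, so $v_\infty=0$. Hence $f'(0)/|\lambda|^2\to0$. Since the sequence was arbitrary, the convergence is uniform.

\section{Positivity of the periodic distribution}
\label{app:C}
We show that the solution $\tilde F$ of Eq.~(\ref{eq:modes}), extended by $\tilde F(-k)=\overline{\tilde F(k)}$, is a characteristic function. We approximate it by a scheme that preserves this property.

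Let $\mathcal H=L^2(\dd k/k)$. Let $\mathcal L=k(1-\partial_k^2)$ be the self-adjoint operator with $\mathcal Le_n=2ne_n$; its quadratic form is $\|f\|_{H^1}^2$. Let $\mathcal C$ be the set of $f\in\mathcal H$ for which $e^{-k}+f$ is a characteristic function.

With $z=(iV+1)/(iV-1)$, the Laguerre generating function gives
\[
\int_0^\infty e^{ikV}e_n\,\frac{\dd k}{k}=\frac{1-z^n}{2}\,.
\]
So for $f\in\mathcal C$, the numbers $Z_n=-2\langle f,e_n\rangle_{\mathcal H}$ are the moments of a probability measure on the unit circle.

Conversely, suppose this holds for some $f\in\mathcal H$. Then $\sum|Z_n|^2/n<\infty$, and by Wiener's theorem the measure has no atoms. It thus defines a distribution of finite $V$. Its characteristic function has the same Laguerre coefficients as $e^{-k}+f$, and so equals it.

It follows that $\mathcal C$ is closed and convex, contains $0$, and is invariant under $e^{is\mathcal L}$, which rotates the circle. It is also invariant under
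\[
S_jf=e^{-\psi_y/j}(e^{-k}+f)-e^{-k},
\]
which adds an independent random variable to $V$.

On $\mathcal H$-valued square-integrable periodic functions, $\mathcal D=\omega\partial_\tau-i\mathcal L$ is skew-adjoint. The group it generates preserves the $\mathcal C$-valued functions. Hence $f\mapsto j(\mathcal D+j+1/j)^{-1}S_jf$ is a strict contraction of the set of such functions. Its fixed point $f^{(j)}$ satisfies $|f^{(j)}|\le2$ and
\begin{gather*}
(\mathcal D+1/j)f^{(j)}=-\psi^{(j)}\,(e^{-k}+f^{(j)})\,,\\
\psi^{(j)}=j(1-e^{-\psi_y/j})\le\psi_y\,.
\end{gather*}
Pairing with $f^{(j)}$ and taking the real part gives
\[
\iint\psi^{(j)}|f^{(j)}|^2\,\frac{\dd k}{k}\,\dd\tau\le2\iint\psi_ye^{-k}\,\frac{\dd k}{k}\,\dd\tau\le C\,.
\]

The values of $\psi^{(j)}$ at different $\tau$ are comparable, uniformly in $j$ and $k$. Pairing the equation for the $m$th mode with $f_m^{(j)}$ and taking the imaginary part therefore gives
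\[
\|f_m^{(j)}\|_{H^1}^2\le|m|\omega\,\|f_m^{(j)}\|_{\mathcal H}^2+C\,.
\]
If $|f|\le2$, then $\|f\|_{\mathcal H}^2\le b\|f\|_{H^1}^2+8\ln(1/b)$ for every $b\in(0,1)$. So each mode is bounded in $H_0^1$, uniformly in $j$.

Let $f^\infty$ be a weak-$*$ limit of $f^{(j)}$ in $L^\infty$. It is square integrable in $\tau$ with values in $L^2_w$, and its modes lie in $X$. Moreover, $e^{-k}+f^\infty$ solves Eq.~(\ref{eq:mov}) in the sense of distributions. In this class Eq.~(\ref{eq:modes}) has only one solution, by the first bound of Lemma~\ref{lem:2} and $\sup|\psi_y/\psi-1|<1$. Hence $\tilde F=e^{-k}+f^\infty$.

Positive definiteness in $k$ passes to weak-$*$ limits. Since $\tilde F$ is continuous and $\tilde F(0,s)=1$, Bochner's theorem completes the proof.

\end{document}
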